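# The Number of Diagonal and Circulant Factors of a Rank-$k$ Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth of a diagonal-circulant neural network is governed by the number of diagonal and circulant factors needed to express a weight matrix. Huhtanen and Perämäki approximate every complex $n\times n$ matrix with $2n-1$ factors. Araujo approximates every matrix of rank $k$ with $4k+1$ factors, provided that $k$ divides $n$. We prove that
$$m(n,k)=2k+1-\left\lfloor \frac{k(k-1)}{n-1}\right\rfloor$$
factors suffice for all $n\ge 2$ and $1\le k\le n$. A generic matrix of rank $k$ is exactly a product of this many factors and of no fewer. For approximation, the count is optimal up to one factor. At full rank it equals $n+1$ and is optimal in both senses. As an application, a dense network of depth $p$ and total rank $K$ is approximated by a diagonal-circulant network of depth at most $K+p$, with no arithmetic condition on the width.

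## 1 Introduction

A diagonal or circulant matrix of size $n$ is stored with $n$ numbers and applied in $O(n\log n)$ operations. Short products of such matrices are therefore attractive substitutes for dense layers. The thesis of Araujo (2021) studies the resulting diagonal-circulant neural networks (DCNNs). Its main result on their expressivity is a decomposition of rank-$k$ matrices into $4k+1$ factors. That result leaves two questions open:

1. *How many diagonal and circulant factors does a matrix of rank $k$ require?*
2. *How shallow can a DCNN be while approximating a dense network of arbitrary width?*

For the first question, we determine the number of factors of a generic matrix of rank $k$, for every $n$ and $k$. It is at most $\min(2k+1,n+1)$. This halves the leading constant in both earlier bounds and removes the assumption that $k$ divides $n$.

For the second question, we deduce the depth bound $K+p\le 2K$. The thesis gives $5K$ when the width is a power of two, and conjectures that this restriction is unnecessary. Our bound confirms the conjecture.

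Section 2 fixes notation and Section 3 reviews earlier work. Section 4 states and proves the decomposition theorem. Section 5 applies it to neural networks, and Section 6 lists what remains open.

## 2 Background

Throughout, $n\ge2$, matrices are complex, and indices lie in $\mathbb Z_n$. We write $E_{ij}$ for the matrix units and $[\,\cdot\,]$ for the indicator of a condition.

Let $\mathcal D$ and $\mathcal C$ be the algebras of diagonal and circulant matrices. Both are closed under transposition and inversion. Put $\omega=e^{2\pi\mathbf i/n}$ and let $U=(\omega^{ij})$ be the Fourier matrix. Conjugation by $U$ exchanges $\mathcal D$ and $\mathcal C$.

An *alternating product* takes its factors alternately from $\mathcal D$ and $\mathcal C$. Conjugation by $U$ preserves rank and Frobenius norm. In Theorem 4.1 and Corollary 4.9, the type of the first factor can therefore be prescribed.

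The matrices of rank at most $k$ form an irreducible variety $\mathcal R_k$ of dimension $k(2n-k)$. We denote the Grassmannian of $k$-dimensional subspaces of $\mathbb C^n$ by $\mathrm{Gr}(k,n)$. A property is *generic* if it holds on a nonempty Zariski-open set. We use two standard facts.

- The image of a morphism is constructible. A Zariski-dense constructible subset of an irreducible variety contains a nonempty Zariski-open set, and so is dense in the Euclidean topology.
- A morphism between smooth irreducible varieties has dense image if its differential is surjective at one point.

## 3 Related Work

Schmid et al. (2000) proved that every complex matrix is a finite product of diagonal and circulant matrices. To our knowledge, the best previous bounds on the number of factors are the following two.

**Theorem 3.1 (Huhtanen and Perämäki, 2015).** *A generic $n\times n$ matrix is an alternating product of at most $2n-1$ factors.*

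**Theorem 3.2 (Araujo et al., 2020; Araujo, 2021, Theorem 4.2).** *Suppose that $k$ divides $n$. Every $M\in\mathcal R_k$ is a limit of alternating products of $4k+1$ factors.*

We state Theorem 3.2 as in Araujo et al. (2020), where the factors depend on the required precision. Neither theorem comes with a matching lower bound.

The version with unitary factors is studied in optics, where parameter counting and experiments have suggested the number $n+1$ (Saygin et al., 2020). Girouard and Quesada (2026) represent every unitary matrix of even size with $2n+5$ phase masks separated by Fourier transforms. Álvarez-Vizoso and Barral show that five masks do not suffice for $n=4$. Our factors are not required to be unitary.

Our proof borrows several ideas.

- Araujo et al. split a low-rank matrix into two rectangular halves joined by a singular diagonal factor.
- Ye and Lim (2016) prove generic Toeplitz factorizations through the differential of the product map, and pass from generic to arbitrary matrices by intersecting dense sets. Ju and Kim (2026) develop this approach for further structures.
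- Degenerating tangent spaces with monomial weights is the principle of Draisma's (2008) tropical method.
- Lemma 4.7 uses the classical line-by-line argument for polynomial interpolation, often called the Horace method.

The new ingredients are the particular degenerations and the interpolation set, which together attain the dimension count for every $n$ and $k$.

## 4 Optimal Diagonal-Circulant Decomposition

For $1\le k\le n$, define
$$m(n,k)=k+1+\left\lceil\frac{k(n-k)}{n-1}\right\rceil=2k+1-\left\lfloor\frac{k(k-1)}{n-1}\right\rfloor .$$
The ceiling is at most $\min(k,n-k)$, so $m(n,k)\le\min(2k+1,n+1)$.

**Theorem 4.1 (Optimal rank-based decomposition).** *Let $1\le k\le n$ and $m=m(n,k)$.*

*(a) For every $M\in\mathcal R_k$ and every $\epsilon>0$, there is an alternating product of $m$ factors with $\|A_1\cdots A_m-M\|_F<\epsilon$.*

*(b) A generic $M\in\mathcal R_k$ is equal to an alternating product of $m$ factors. It is not a product of fewer than $m$ diagonal and circulant matrices.*

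*(c) If (a) holds with $r$ factors in place of $m$, then $r\ge m-1$. If moreover $k=n$, then $r\ge m=n+1$.*

For $n=1024$, the counts compare as follows.

| Rank $k$ | 16 | 128 | 512 | 1024 |
|---|---|---|---|---|
| Best of Theorems 3.1 and 3.2 | 65 | 513 | 2047 | 2047 |
| Theorem 4.1 | 33 | 242 | 770 | 1025 |

The proof treats the two halves of $M=L^\top N$ differently, where $L,N\in\mathbb C^{k\times n}$. We produce the matrix $N$ with $k+1$ factors (Section 4.2). Only the row space of $L$ then matters, and we produce it with $\lceil k(n-k)/(n-1)\rceil$ factors (Section 4.3). Both steps rely on the lemmas of Section 4.1.

### 4.1 Tangent Spaces of Alternating Products

Let $\mathcal A_j=\mathcal D$ for even $j$ and $\mathcal A_j=\mathcal C$ for odd $j$. A *word of order $w$* is a tuple $A=(A_0,\dots,A_w)$ of invertible matrices $A_j\in\mathcal A_j$. It has $w+1$ factors. Set
$$\pi(A)=A_0\cdots A_w,\qquad Q_j=A_0\cdots A_{j-1},\qquad \tau(A)=\sum_{j=0}^wQ_j\mathcal A_jQ_j^{-1},$$
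with $Q_0=\mathrm{Id}$. By the product rule, the differential of $\pi$ at $A$ has image $\tau(A)\pi(A)$.

**Definition 4.2.** A subspace $\mathcal W\subseteq\mathbb C^{n\times n}$ is *$w$-attainable* if, for every linear map $\Phi:\mathbb C^{n\times n}\to V$ with $\Phi(\mathcal W)=V$, some word $A$ of order $w$ satisfies $\Phi(\tau(A))=V$.

Each $\tau(A)$ is attainable, and attainability passes to limits.

**Limit principle.** *Suppose that $\mathcal W(\varepsilon)$ is $w$-attainable for all small $\varepsilon>0$. If $\mathcal W$ is spanned by limits $\lim_{\varepsilon\to0}X(\varepsilon)$ with $X(\varepsilon)\in\mathcal W(\varepsilon)$, then $\mathcal W$ is $w$-attainable.*

Indeed, choose finitely many of these limits whose images under $\Phi$ form a basis of $V$. The images of the corresponding $X(\varepsilon)$ still form a basis when $\varepsilon$ is small.

An *arc* is a nonempty proper cyclic interval $I=\{i,i+1,\dots,j-1\}$ of $\mathbb Z_n$. We identify it with the off-diagonal position $(i,j)$ and write $E_I=E_{ij}$. Thus $|I|\equiv j-i \pmod n$. Let $\mathcal L$ be the space of functions on arcs of the form
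$$f(I)=\gamma_{|I|}+\sum_{e\in I}\eta_e,\qquad \gamma\in\mathbb C^{n-1},\ \eta\in\mathbb C^n .$$
For $x\in(\mathbb C^*)^n$ and $c\in(\mathbb C^*)^{n-1}$, put $x^I=\prod_{e\in I}x_e$ and
$$\mathcal H(x)=\Big\{\sum_I\gamma_{|I|}\,x^IE_I:\gamma\in\mathbb C^{n-1}\Big\},\qquad 
\mathcal T(x,c)=\Big\{\sum_If(I)\,c_{|I|}\,x^IE_I:f\in\mathcal L\Big\}.$$

**Lemma 4.3 (Linearization).** *Consider the sum of $\mathcal D$, of any $\lfloor w/2\rfloor$ spaces $\mathcal T(x,c)$, and, if $w$ is odd, of any one space $\mathcal H(x)$. This sum is $w$-attainable.*

**Proof of Lemma 4.3.** Replacing $x$ by $\lambda x$ and $c_a$ by $\lambda^{-a}c_a$ changes neither $\mathcal H(x)$ nor $\mathcal T(x,c)$. We may therefore assume that $\prod_ex_e=1$. There is then an invertible $G=\mathrm{diag}(g)$ with $g_e/g_{e+1}=x_e$ for all $e\in\mathbb Z_n$. It satisfies $GE_IG^{-1}=x^IE_I$, so $\mathcal H(x)\subseteq G\mathcal CG^{-1}$.

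In the definition of $\mathcal L$, the mean of $\eta$ can be absorbed into $\gamma$. Hence we may write $\eta_e=\delta_{e+1}-\delta_e$. Let $B=\sum_Ic_{|I|}E_I\in\mathcal C$ and $\Delta=\mathrm{diag}(\delta)$. The entry of $B\Delta-\Delta B$ at the position $I=(i,j)$ is $c_{|I|}(\delta_j-\delta_i)=c_{|I|}\sum_{e\in I}\eta_e$. Consequently
$$\mathcal T(x,c)\subseteq G\,\big(\mathcal C+\{B\Delta-\Delta B:\Delta\in\mathcal D\}\big)\,G^{-1}.$$

Let $(G_s,B_s)$, for $1\le s\le\lceil w/2\rceil$, be the matrices attached in this way to the given spaces. If $w$ is odd, list $\mathcal H$ last and take its $B_s$ to be zero. With $G_0=\mathrm{Id}$, define for small $\varepsilon$ the word
$$A_{2s-2}=G_{s-1}^{-1}G_s,\qquad A_{2s-1}=\mathrm{Id}+\varepsilon B_s,$$
completed by $A_w=\mathrm{Id}$ if $w$ is even.

Fix $s$ and write $Q=Q_{2s-1}$. Then $Q\to G_s$ as $\varepsilon\to0$. The space $\tau(A)$ contains $\mathcal D$ and $Q\mathcal CQ^{-1}$. It contains $Q\mathcal DQ^{-1}$ because $A_{2s-2}$ is diagonal. If $2s\le w$, it therefore also contains, for each $\Delta\in\mathcal D$, the matrix
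$$\varepsilon^{-1}Q\big((\mathrm{Id}+\varepsilon B_s)\Delta(\mathrm{Id}+\varepsilon B_s)^{-1}-\Delta\big)Q^{-1}.$$
This matrix tends to $G_s(B_s\Delta-\Delta B_s)G_s^{-1}$. The limit principle gives the lemma. ∎

We next degenerate these spaces to coordinate subspaces. A *chain* is a sequence of arcs
$$J_a=\{i_a,\dots,i_a+a-1\},\qquad 1\le a\le n-1,$$
given by integers with $i_{a+1}\in\{i_a,i_a-1\}$. It is *bent* if $n\ge4$ and $i_{n-1}=i_{n-2}=i_{n-3}-1$. Its *band of width $w$* consists of the arcs $J_a+s$ with $1\le a\le n-1$ and $0\le s<w$. We also use the nested sets
$$P_a=J_a\cup(J_a+1)=\{i_a,\dots,i_a+a\}.$$

**Lemma 4.4.** *For any chain, the values of $f\in\mathcal L$ on the $2n-2$ arcs $J_a$ and $J_a+1$ can be prescribed arbitrarily.*

**Proof of Lemma 4.4.** We have $f(J_a+1)-f(J_a)=\eta_{i_a+a}-\eta_{i_a}$. The two indices are distinct modulo $n$, and for $a\ge2$ one of them lies outside $P_{a-1}$. These differences can thus be prescribed successively. We then choose $\gamma_a$ to obtain the required value of $f(J_a)$. ∎

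**Lemma 4.5 (Bands are attainable).** *Suppose that the chain is bent or that $w=1$. Then the span of $\mathcal D$ and of the matrices $E_I$, for $I$ in the band of width $w$, is $w$-attainable.*

**Proof of Lemma 4.5.** Given weights $\nu_e$, write $\nu(I)=\sum_{e\in I}\nu_e$ and take $x_e=\varepsilon^{\nu_e}$.

*One copy of the chain.* Let $\nu_e$ be the first $a$ with $e\in J_a$, or $n$ if there is none. Then $J_a$ is the unique lightest arc of size $a$. Hence $E_{J_a}$ is the limit of $\sum_{|I|=a}\varepsilon^{\nu(I)-\nu(J_a)}E_I\in\mathcal H(x)$.

*Two consecutive copies of a bent chain.* Give weight $0$ to the elements of $P_1$, and weight $2^a$ to the element of $P_a\setminus P_{a-1}$ for $2\le a\le n-1$. We claim that $J_a$ and $J_a+1$ are strictly lighter than all other arcs of size $a$.

For $a\le n-2$, they are the only arcs of size $a$ contained in $P_a$. Their weights are less than $2^{a+1}$, while any arc not contained in $P_a$ has weight at least $2^{a+1}$. For $a=n-1$, bentness says that the two heaviest elements are $i_{n-1}+n-1$ and $i_{n-1}$. Their complements are $J_{n-1}$ and $J_{n-1}+1$, which proves the claim.

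Choose $\kappa_a$ strictly above the weights of these two arcs and strictly below those of the other arcs of size $a$. Put $c_a=\varepsilon^{-\kappa_a}$. Then $c_{|I|}x^I$ tends to infinity on the $2n-2$ selected arcs and to zero on all others.

For a selected arc $J$, Lemma 4.4 gives $f\in\mathcal L$ that equals $1$ at $J$ and $0$ at the other selected arcs. Dividing the corresponding element of $\mathcal T(x,c)$ by $c_{|J|}x^J$ gives a matrix that tends to $E_J$.

Translates of a bent chain are bent. Split the band into $\lfloor w/2\rfloor$ pairs of consecutive translates, with one translate left over if $w$ is odd. Lemma 4.3 and the limit principle complete the proof. ∎

### 4.2 Rectangular Matrices with $k+1$ Factors

Let $\Pi\in\mathbb C^{k\times n}$ consist of rows $0,\dots,k-1$ of the identity.

**Proposition 4.6.** *Let $N\in\mathbb C^{k\times n}$ have linearly independent first $k$ columns. As $A$ ranges over the words of order $k$, the matrices $N\pi(A)$ are dense in $\mathbb C^{k\times n}$.*

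**Proof of Proposition 4.6.** We first construct a $k$-attainable space $\mathcal W$ with $\Pi\mathcal W=\mathbb C^{k\times n}$. For $n=2$, take $\mathcal D+\mathcal H(x)$ if $k=1$. If $k=2$, take $\mathcal D+\mathcal T(x,c)$ and use Lemma 4.4.

Now let $n\ge3$ and $r=\lfloor k/2\rfloor$. Put $S=\{0,2,\dots,2r-2\}$, which is empty if $r=0$. For each $p\in S$, consider $\mathcal T(x,c)$ with
$$x_{p-1}=\varepsilon,\qquad x_p=2,\qquad x_{p+1}=\varepsilon^{-1},$$
all other $x_e$ and all $c_a$ being $1$. Then
$$x^I=2^{[p\in I]}\,\varepsilon^{[p-1\in I]-[p+1\in I]}.$$
This is unbounded exactly when $I$ contains $p+1$ but not $p-1$. These arcs are the off-diagonal positions in rows $p$ and $p+1$, other than $(p,p+1)$ and $(p+1,p)$.

Let $J$ be one of them. Lemma 4.4, applied to the chain $i_a=p$, gives $f\in\mathcal L$ that equals $1$ at $J$ and $0$ at all other off-diagonal positions of these two rows. After division by $x^J$, the corresponding element of $\mathcal T(x,c)$ tends to $E_J$.

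The functions $1-[p+1\in I]$ and $[p-1\in I]$ also belong to $\mathcal L$. They give two further limits,
$$X_p=\sum_{I:\ p-1\notin I,\ p+1\notin I}2^{[p\in I]}E_I,\qquad 
X'_p=\sum_{I:\ p-1\in I,\ p+1\in I}2^{[p\in I]}E_I .$$
If $k$ is odd, we also use one space $\mathcal H$. The first part of the proof of Lemma 4.5, for the chain $i_a=k-1$, gives all off-diagonal matrix units of row $k-1$ as limits.

Let $\mathcal W$ be spanned by $\mathcal D$ and all these limits. It is $k$-attainable by Lemma 4.3 and the limit principle. It contains every matrix unit in the first $k$ rows, except possibly $E_{p',p'+1}$ and $E_{p'+1,p'}$ for $p'\in S$. These exceptional positions are the arc $\{p'\}$ and its complement.

Since $2r\le n$, no element of $S$ is congruent to $p\pm1$ with $p\in S$. On the exceptional positions, $X_p$ and $X'_p$ therefore restrict to
$$\sum_{p'\in S}2^{[p=p']}E_{p',p'+1}\qquad\text{and}\qquad\sum_{p'\in S}2^{[p\ne p']}E_{p'+1,p'} .$$
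The two $r\times r$ coefficient matrices are $\mathbf 1\mathbf 1^\top+\mathrm{Id}$ and $2\cdot\mathbf 1\mathbf 1^\top-\mathrm{Id}$. Their eigenvalues lie in $\{r+1,1\}$ and $\{2r-1,-1\}$, so both are invertible. Thus $\Pi\mathcal W=\mathbb C^{k\times n}$.

It follows that some word $A$ of order $k$ satisfies $\Pi\tau(A)=\mathbb C^{k\times n}$. Let $D_\varepsilon$ be diagonal, with its first $k$ entries equal to $1$ and the others equal to $\varepsilon$. Then $ND_\varepsilon\to N_0\Pi$ with $N_0$ invertible. Hence $ND_\varepsilon\tau(A)=\mathbb C^{k\times n}$ for some $\varepsilon>0$. The map $ND_\varepsilon\pi(\cdot)$ has surjective differential at $A$, so its image is dense. Finally, $D_\varepsilon$ can be absorbed into $A_0$. ∎

The case $k=n$ already shows that a generic square matrix is an alternating product of $n+1$ factors.

### 4.3 Subspaces with $\lceil k(n-k)/(n-1)\rceil$ Factors

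In this subsection, $1\le k<n$ and
$$l=n-k,\qquad w=\left\lceil\frac{(k-1)(l-1)}{n-1}\right\rceil .$$
Since $kl=(k-1)(l-1)+n-1$, we have $w+1=\lceil kl/(n-1)\rceil$. In the Fourier basis, the surjectivity that we need becomes an interpolation problem. We solve it with a chain that follows a straight line.

**Lemma 4.7 (Interpolation on a band).** *Let $k\ge l\ge2$. There is a chain, bent unless $w=1$, with the following property. Let $F(u,v)$ be a polynomial with $\deg_uF<k$ and $\deg_vF<l$. If $F(\omega^i,\omega^j)=0$ at all diagonal positions $(i,j)$ and at all positions of the band of width $w$, then $F=0$.*

**Proof of Lemma 4.7.** *The chain.* Put
$$\mu=\frac{n-1}{k-1}=1+\frac l{k-1}>1 .$$
Then $w=\lceil(l-1)/\mu\rceil$, so $1\le w\le k-1$ and $w\mu\ge l-1$. If $k=2$, then $w=1$, and we set $\theta=0$. If $k\ge3$, then $\mu\le5/2$, and we set $\theta=\max(0,\mu-2)$.

Define $b_t=\lfloor t\mu+\theta\rfloor$ for $t\in\mathbb Z$. This sequence is strictly increasing, with $b_0=0$ and $b_{k-1}=n-1$. We obtain a chain by setting
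$$i_a=-t\quad\text{when } b_t<a\le b_{t+1}.$$
For $k\ge3$ we have $-2\le\theta-\mu<-1$. Hence $b_{k-2}=n-3$, and the chain is bent.

If $b_t<a\le b_{t+w}$, then $i_a=-t-s$ for some $0\le s<w$, so $J_a+s$ starts at $-t$. For every integer $t$, the band therefore contains the positions
$$(-t,\ a-t)\qquad\text{with } b_t<a\le b_{t+w}\ \text{ and }\ 1\le a\le n-1. \tag{1}$$

*The diagonal.* The polynomial $F(u,u)$ has degree at most $n-2$ and has $n$ roots. Thus $F=(u-v)g$, with $\deg_ug\le k-2$ and $\deg_vg\le l-2$. The polynomial $g$ vanishes on the band, because the band has no diagonal position.

Say that row $i$ is *null* if $g(\omega^i,\cdot)=0$, and that column $j$ is *null* if $g(\cdot,\omega^j)=0$. A row with $l-1$ zeros is null, and so is a column with $k-1$ zeros. We prove by induction that row $-t$ is null for $0\le t\le k-2$. This gives $g=0$.

*The rows with $0\le t\le k-1-w$.* By (1), row $-t$ contains at least $b_{t+w}-b_t\ge\lfloor w\mu\rfloor\ge l-1$ zeros. It is therefore null.

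*The remaining rows.* Let $t=k-1-w+h$ with $1\le h\le w-1$, and assume that rows $0,-1,\dots,-(t-1)$ are null. Put $i=w-h=k-1-t$.

For $h\le h'\le w-1$, apply (1) with $h'-w$ in place of $t$. It shows that row $w-h'$ has zeros in all columns $j$ with
$$w-h'<j\le w-h'+b_{h'}.$$
Since $b_{h'}-h'\ge b_h-h$, this range contains the columns
$$i<j\le i+b_h. \tag{2}$$
Each column in (2) thus has zeros in rows $1,\dots,i$, as well as in the $t$ null rows. These are $i+t=k-1$ distinct rows, so every column in (2) is null.

Next, $b_{t+w}\ge n-1$. By (1), row $-t$ has zeros in all columns $j$ with $b_t-t<j\le n-1-t$. We have $n-1-t=i+l$ and
$$b_t=\lfloor n-1+h\mu+\theta-w\mu\rfloor\le n-1+b_h-(l-1)=k+b_h .$$
Hence $b_t-t\le i+b_h+1$, and row $-t$ has zeros in the columns
$$i+b_h+1<j\le i+l. \tag{3}$$
Together, (2) and (3) cover the $l$ distinct columns $i+1,\dots,i+l$ with at most one exception. Row $-t$ has at least $l-1$ zeros and is null. ∎

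**Proposition 4.8.** *Let $Y_k=\Pi U$. As $A$ ranges over the words of order $w$, the row spaces of $Y_k\pi(A)$ are dense in $\mathrm{Gr}(k,n)$.*

**Proof of Proposition 4.8.** The kernel of $Y_k$ is spanned by the columns of the $n\times l$ matrix $Z=(\omega^{j\beta})$, where $j\in\mathbb Z_n$ and $1\le\beta\le l$. Translate the image point in $\mathrm{Gr}(k,n)$ by $\pi(A)^{-1}$. We see that the differential at $A$ is surjective exactly when
$$\Phi(\tau(A))=\mathbb C^{k\times l},\qquad\text{where }\Phi(X)=Y_kXZ .$$
It suffices to find a $w$-attainable $\mathcal W$ with $\Phi(\mathcal W)=\mathbb C^{k\times l}$.

A linear functional on $\mathbb C^{k\times l}$ with coefficients $F_{\alpha\beta}$ takes on $\Phi(E_{ij})$ the value $\omega^jF(\omega^i,\omega^j)$, where
$$F(u,v)=\sum_{\alpha=0}^{k-1}\sum_{\beta=1}^{l}F_{\alpha\beta}\,u^\alpha v^{\beta-1}.$$

If $l=1$, then $w=0$ and $F$ depends only on $u$. Vanishing on the diagonal forces $F=0$, so we take $\mathcal W=\mathcal D$.

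If $k\ge l\ge2$, let $\mathcal W$ be spanned by $\mathcal D$ and the matrix units of the band from Lemma 4.7. It is $w$-attainable by Lemma 4.5. By Lemma 4.7, no nonzero functional vanishes on $\Phi(\mathcal W)$.

If $k<l$, we pass to annihilators under the standard bilinear form. This identifies $\mathrm{Gr}(k,n)$ with $\mathrm{Gr}(l,n)$. Let $Y_l$ consist of the first $l$ rows of $U$, and let $\Omega=\mathrm{diag}(\omega^j)$. The annihilator of the row space of $Y_k\pi(A)$ is the row space of
$$Y_l\,(\Omega A_0^{-\top})A_1^{-\top}\cdots A_w^{-\top}.$$
The factors on the right range over all words of order $w$. Since $w$ is symmetric in $k$ and $l$, the cases already proved apply. ∎

### 4.4 Proof of the Decomposition Theorem

**Proof of Theorem 4.1.** *Upper bounds.* For $k=n$, apply Proposition 4.6 with $N=\mathrm{Id}$.

For $k<n$, let $A$ be a word of order $k$ and $A'$ a word of order $w$, with $w$ as in Section 4.3. Put $B_j=UA'_jU^{-1}$. These matrices alternate in type, and $B_0$ is circulant. By Proposition 4.8, the row spaces of
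$$L=\Pi B_0\cdots B_w=Y_k\,\pi(A')\,U^{-1}$$
are dense in $\mathrm{Gr}(k,n)$. The matrices $L^\top N$, with $N\in\mathbb C^{k\times n}$ arbitrary, are therefore dense in $\mathcal R_k$. By Proposition 4.6, every $N$ is a limit of matrices $\Pi\pi(A)$. Hence the products
$$L^\top\Pi\,\pi(A)=B_w^\top\cdots B_0^\top\,(\Pi^\top\Pi A_0)\,A_1\cdots A_k$$
are dense in $\mathcal R_k$.

The middle factor is diagonal, so these are alternating products of $(w+1)+1+k=m$ factors. This proves (a). The products form a constructible set, so they also contain a nonempty Zariski-open subset of $\mathcal R_k$. This proves the first half of (b).

*Lower bound for exact products.* Let $l=n-k\ge0$. We use the identity
$$\dim\mathcal R_k=k(2n-k)=k(n-1)+kl+k. \tag{4}$$
Suppose that a nonzero $M\in\mathcal R_k$ is a product of $r$ diagonal or circulant matrices, of ranks $k_1,\dots,k_r$. Sylvester's rank inequality gives $\sum_i(n-k_i)\ge n-k$.

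Fix the type of each factor and the positions of its nonzero eigenvalues, in the standard or Fourier basis. There are finitely many such choices. For each choice, the $i$-th factor lies in a linear space of dimension $k_i$. Scalars can be moved between factors, so the products lie in a variety of dimension at most
$$1+\sum_{i=1}^r(k_i-1)\le(r-1)(n-1)+k .$$
If $r<m$, then $r-1<k+kl/(n-1)$. By (4), this dimension is less than $\dim\mathcal R_k$. A generic element of $\mathcal R_k$ lies outside all these varieties, which completes (b).

*Lower bound for approximation.* The alternating products of $r$ factors, with a given first type, lie in a closed variety of dimension at most $r(n-1)+1$. If they approximate all of $\mathcal R_k$, then $r(n-1)+1\ge k(2n-k)$. By (4), this gives $r\ge k+kl/(n-1)$, and so $r\ge m-1$. For $k=n$, it gives $r\ge n+1$. ∎

The same tools represent nongeneric matrices exactly, with a number of factors that depends only on the rank.

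**Corollary 4.9.** *Every matrix of rank $k\ge1$ is equal to an alternating product of $4k+3$ factors.*

**Proof of Corollary 4.9.** Let $N\in\mathbb C^{k\times n}$ have rank $k$, and consider the circulant matrix $C=U^{-1}\mathrm{diag}(\lambda)U$. Every maximal minor of $U\Pi^\top$ is a nonzero Vandermonde determinant. By the Cauchy–Binet formula, $\det(NC\Pi^\top)$ is a nonzero polynomial in $\lambda$. We can thus choose $C$ invertible so that the first $k$ columns of $NC$ are independent.

By Proposition 4.6, the sets $\{NC\pi(A')\}$ and $\{\Pi\pi(A)\}$, over words of order $k$, are dense and constructible. They therefore intersect, which gives
$$N=\Pi A_0\cdots A_{k-1}\,\big(A_k(A'_k)^{-1}\big)\,(A'_{k-1})^{-1}\cdots(A'_0)^{-1}C^{-1}.$$
Here $\Pi$ is followed by $2k+2$ alternating factors. Write the given matrix as $N_1^\top N_2$, with $N_1,N_2\in\mathbb C^{k\times n}$ of rank $k$, and factor both in this way. The two central diagonal factors merge with $\Pi^\top\Pi$, leaving $4k+3$ factors. ∎

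## 5 Consequences for Diagonal-Circulant Neural Networks

Let $\rho$ be the complex ReLU, which applies $\max(0,\cdot)$ to the real and imaginary parts of each coordinate. A dense network of width $n$ and depth $p$ is a composition of $p$ layers $x\mapsto\rho(W_ix+b_i)$, with $W_i\in\mathbb C^{n\times n}$. Its *total rank* is $K=\sum_i\operatorname{rank}W_i$. It is a DCNN if each $W_i$ has the form $DC$ with $D\in\mathcal D$ and $C\in\mathcal C$.

The following lemma turns a matrix product into a network. It is proved by choosing the intermediate biases so that $\rho$ acts as the identity.

**Lemma 5.1 (Araujo, 2021, Lemma 4.1).** *Let $V_1,\dots,V_r\in\mathbb C^{n\times n}$, let $b\in\mathbb C^n$, and let $\mathcal X\subset\mathbb C^n$ be bounded. There are biases such that the network with weights $V_1,\dots,V_r$ computes $\rho(V_r\cdots V_1x+b)$ for all $x\in\mathcal X$.*

**Theorem 5.2 (Depth of DCNNs).** *Let $\mathcal N$ be a dense network of any width $n\ge2$ and of depth $p$. Suppose that its weights have ranks $k_1,\dots,k_p\ge1$, with total rank $K$. For every bounded $\mathcal X\subset\mathbb C^n$ and every $\epsilon>0$, there is a DCNN $\mathcal N'$ of width $n$ with $\sup_{x\in\mathcal X}\|\mathcal N(x)-\mathcal N'(x)\|_2<\epsilon$ and of depth*
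$$\sum_{i=1}^p\left\lceil\frac{m(n,k_i)}2\right\rceil\ \le\ \min\left(K+p,\ p\left\lceil\frac{n+1}2\right\rceil\right).$$

**Proof of Theorem 5.2.** The output of a network is jointly continuous in its weights and its input, and the closure of $\mathcal X$ is compact. By Theorem 4.1(a), we can therefore replace each $W_i$ by an alternating product of $m(n,k_i)$ factors while changing the output by less than $\epsilon$ uniformly on $\mathcal X$.

Take the first factor of each product to be diagonal, and append the identity if the number of factors is odd. The product then splits into $\lceil m(n,k_i)/2\rceil$ matrices of the form $DC$. The inputs of each layer form a bounded set, so Lemma 5.1 applies to each layer in turn. The inequality follows from $m(n,k)\le\min(2k+1,n+1)$. ∎

Theorem 4.4 of the thesis obtains depth $5K$ by spending one layer on each factor. Pairing its factors as above would give $2K+p$, when every $k_i$ divides $n$. The further reduction to $K+p$ and the removal of divisibility come from Theorem 4.1.

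## 6 Concluding Remarks

We have determined the number of diagonal and circulant factors of a generic matrix, for every size and rank. Three questions remain.

1. For $k<n$, the least number of factors that approximates all of $\mathcal R_k$ is $m(n,k)$ or $m(n,k)-1$. We have not decided between these values in general.
2. We do not know the least number of factors that represents every matrix of rank $k$ exactly. It lies between $m(n,k)$ and $4k+3$.
3. Our proof establishes the existence of complex factors and does not bound their norms. A stable algorithm and a version with real factors would both be useful for training.
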